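# Multifractality of Gaussian Brownian ensembles over the whole spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenfunctions of the Brownian ensemble between Poisson and Wigner–Dyson statistics are usually examined in a bulk window, where they have a single fractal dimension. We ask what the same measures give when all $N$ eigenfunctions are included. For Gaussian diagonal entries and real or complex Gaussian couplings of variance proportional to $N^{-\gamma}$, $1\le\gamma<2$, we prove that the mean inverse participation ratios have the exponents $\tau_q=\min\{q\gamma-1,\ (q-1)(2-\gamma),\ (2-\gamma)/2\}$ for $q>0$. The exponent freezes at $q=3/2$, and $D_2$ is half its bulk value. For $q>3/2$ we obtain the exact leading term. It comes from a vanishing fraction of the states, and its coefficient is an integral over the family of critical ensembles. The singularity spectrum acquires a branch of slope $3/2$. For real matrices we determine this spectrum completely and find that $f(2-\alpha)=f(\alpha)+1-\alpha$ on all of $[0,2]$.

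## I. Introduction

The Brownian ensemble between Poisson and Wigner–Dyson statistics, or Rosenzweig–Porter ensemble [1, 2], is a standard model of states that are extended but not ergodic. It adds to a random diagonal matrix a Gaussian perturbation with entries of variance $\propto N^{-\gamma}$. Sadhukhan and Shukla [3] describe its criticality through the complexity parameter $\Lambda$, the squared ratio of the coupling to the local mean level spacing, and stress that $\Lambda$ changes along the spectrum. They also propose the bulk fractal dimension $D_q=(2-\gamma)/2$, against the value $2-\gamma$ of Kravtsov, Khaymovich, Cuevas and Amini [4].

In the bulk, later work has confirmed the second value [5–7]. Most recently, Fyodorov, Shcherbina and Shcherbina [8] obtained all moments and the singularity spectrum at a fixed bulk energy, for complex matrices with $1<\gamma<2$, and found no freezing. Away from the bulk, Cipolloni, Erdős and Henheik [9] bound eigenvector components, up to factors $N^\epsilon$, for an arbitrary unperturbed matrix, and exhibit a mobility edge in an example. Localized extremal states were studied earlier in [10].

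These works do not determine the average over all $N$ eigenfunctions. That average needs no choice of window, and for $q=2$ it is the long-time return probability of a randomly chosen site. The Gaussian tails of the level density hold a vanishing fraction of the states, so one might expect the bulk exponent again. We show that for $1\le\gamma<2$ the exponent is instead $D_2=(2-\gamma)/2$. The value proposed in [3] is therefore exact at $q=2$ for the whole spectrum, although not for the bulk.

The mechanism is as follows. In a Gaussian tail, $r=\sqrt\Lambda$ is nearly proportional to the rank of the level, counted from the edge. A state with parameter $r$ occupies about $(1+r)^2$ sites. The sum of the $q$-th participation ratios then resembles $\int(1+r)^{-2(q-1)}dr$, which converges precisely when $q>3/2$. In that case the states with $\Lambda$ of order one dominate. To find their contribution we need estimates without losses of $N^\epsilon$, and we get them from a monotonicity property of level spacings.

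The paper is organized as follows. Section II defines the ensemble and states the results. Section III estimates the level spacings along the spectrum. Section IV derives the multifractality spectrum and Section V the exact leading term. Section VI compares the results with other regimes, and Section VII lists what remains open.

## II. The Brownian ensemble: definitions and results

Let
$$H=V+\sigma W,\qquad N^\gamma\sigma^2\to c\in(0,\infty),\qquad 1\le\gamma<2. \tag{1}$$
Here $V$ is diagonal with independent standard normal entries $v_i$. The matrix $W$ is an independent GOE ($\beta=1$) or GUE ($\beta=2$) matrix with $\mathbb E|W_{ij}|^2=1$ for $i\ne j$. For $\beta=1$ this is, up to scale, the Poisson-to-GOE ensemble of [3] with $\mu\propto N^\gamma$. Put
$$t=N\sigma^2,\qquad R=N\sigma,\qquad L=\sqrt{2\ln R}.$$
Thus $t$ is bounded and $R$ is of order $N^{(2-\gamma)/2}$.

Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of $H$, with unit eigenvectors $\psi_a$. Define
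$$I_q(\psi)=\sum_i|\psi(i)|^{2q},\qquad \bar I_q=\frac1N\sum_{a=1}^N I_q(\psi_a).$$
Let $\mathcal N(\alpha,\varepsilon)$ be $N^{-1}$ times the expected number of pairs $(a,i)$ with $N^{-\alpha-\varepsilon}\le|\psi_a(i)|^2\le N^{-\alpha+\varepsilon}$. The singularity spectrum $f(\alpha)$ is the common limit, as $\varepsilon\downarrow0$, of the upper and lower limits of $\ln\mathcal N/\ln N$ as $N\to\infty$.

### 1. Main results

**Theorem 1.** *For the ensemble (1),*
$$f(\alpha)=\begin{cases}\dfrac{3\alpha}2-\dfrac{2-\gamma}2,&0\le\alpha\le2-\gamma,\\[2mm] \dfrac\alpha2+\dfrac{2-\gamma}2,&2-\gamma\le\alpha\le\gamma,\\[2mm] 1-\dfrac{\alpha-\gamma}2,&\alpha\ge\gamma,\ \text{ if }\beta=1.\end{cases} \tag{2}$$
*In particular, for $\beta=1$ one has $f(2-\alpha)=f(\alpha)+1-\alpha$ on $[0,2]$. For both values of $\beta$ and every $q>0$,*
$$\mathbb E\bar I_q=N^{-\tau_q+o(1)},\qquad \tau_q=\min\Big\{q\gamma-1,\ (q-1)(2-\gamma),\ \frac{2-\gamma}2\Big\}. \tag{3}$$

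The next result involves the critical ensemble with $\Lambda=r^2$. Take $2n+2$ diagonal entries whose spacings are independent and exponential with mean $1/r$, and add a matrix $W$ of that size. Section V shows that, as $n\to\infty$, the central eigenvalue spacings converge in law to a stationary sequence $(d_j)_{j\in\mathbb Z}$. Choose points with $y_j-y_{j+1}=d_j$ and independent standard Gaussians $g_j$, real for $\beta=1$ and complex for $\beta=2$. For $q>1$ set
$$J_q(r)=r\,\mathbb E\int_{y_1}^{y_0}\Big(1+\sum_{j\in\mathbb Z}\frac{|g_j|^2}{(y_j-y)^2}\Big)^{1-q}dy. \tag{4}$$
This function depends on $\beta$, but not on $\gamma$ or $c$.

**Theorem 2.** *For the ensemble (1) the following hold.*

*(a) If $q>1$ and $0<\rho<\rho'$, then*
$$\sigma L\sum_{a:\ \rho\le a\sigma L\le\rho'}\mathbb E I_q(\psi_a)\longrightarrow\int_\rho^{\rho'}J_q(r)\,dr.$$

*(b) If $q>3/2$, then $K_q=2\int_0^\infty J_q(r)\,dr$ is finite and positive, and*
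$$\mathbb E\bar I_q\sim\frac{K_q}{RL}\sim\frac{K_q\,N^{-(2-\gamma)/2}}{\sqrt{c\,(2-\gamma)\ln N}}. \tag{5}$$

*(c) If $q>3/2$, then $RL\,\bar I_q$ is bounded away from $0$ and $\infty$ in probability.*

Part (c) shows that the order in (5) is that of a typical matrix and is not caused by rare samples.

Below, "with high probability" (w.h.p.) means with probability $1-O(N^{-D})$ for every $D$. We write $X\prec Y$ if $X\le N^\epsilon Y$ w.h.p. for every $\epsilon>0$, uniformly in the indices. The letters $p$ and $Q$ denote the standard normal density and upper tail. The density $p_1$ of $H_{11}$ is centred normal with variance $1+2\sigma^2/\beta$.

### 2. Removing one site

Delete the first row and column of $H$ to obtain $H'$, with eigenvalues $e_1>\dots>e_{N-1}$. Let $u_1>\dots>u_{N-1}$ be $v_2,\dots,v_N$ in decreasing order. By Weyl's inequality, $|e_k-u_k|\le3\sqrt t$ for all $k$, w.h.p.

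In the eigenbasis of $H'$, the deleted off-diagonal column is $\sigma g$, where $g$ is a standard Gaussian vector independent of $H'$ and $H_{11}$. Put
$$S(E)=\sigma^2\sum_b\frac{|g_b|^2}{e_b-E},\qquad w(E)=\frac1{1+S'(E)}.$$
By the Schur complement formula, $\lambda_a$ is the unique solution of
$$H_{11}=E+S(E) \tag{6}$$
in $(e_a,e_{a-1})$, where $e_0=\infty$ and $e_N=-\infty$. Moreover $w_a:=|\psi_a(1)|^2=w(\lambda_a)$. Changing variables from $H_{11}$ to $\lambda_a$ gives the spectral averaging formula [11]
$$\mathbb E\big[w_aF(w_a)\mid H',g\big]=\int_{e_a}^{e_{a-1}}p_1\big(E+S(E)\big)\,F\big(w(E)\big)\,dE \tag{7}$$
for $F\ge0$. The sites are exchangeable, so $\mathbb EI_q(\psi_a)=N\,\mathbb Ew_a^q$.

We use two bounds on Lebesgue measure. The first is Boole's identity [11]:
$$|\{E:|S(E)|>h\}|=2\sigma^2\|g\|^2/h. \tag{8}$$
For the second, let $S'_{\mathcal B}$ be the part of $S'$ that comes from a set $\mathcal B$ of poles. Then
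$$|\{E:S'_{\mathcal B}(E)>1/s\}|\le4\sigma\sqrt s\sum_{b\in\mathcal B}|g_b|. \tag{9}$$
To see this, remove the intervals $|E-e_b|\le\sigma|g_b|\sqrt s$. The integral of $S'_{\mathcal B}$ over the rest is at most $2\sigma s^{-1/2}\sum_{\mathcal B}|g_b|$, and Markov's inequality applies.

## III. Level spacings along the spectrum

### 1. Comparison of spacings

The spectrum of $\mathrm{diag}(x(0))+W$ has the law at time $\theta=1$ of Dyson's Brownian motion
$$dx_j=\sqrt{2/\beta}\,dB_j+\sum_{l\ne j}\frac{d\theta}{x_j-x_l},\qquad x_1>x_2>\cdots, \tag{10}$$
whose levels never collide [2, 12]. The following monotonicity is known. Tsai [13] used it to construct the infinite system.

**Lemma 1.** *Let $x$ and $\tilde x$ solve (10) with the same Brownian motions, where $\tilde x$ contains only a block of consecutive indices of $x$. If each spacing of $\tilde x$ is at least the corresponding spacing of $x$ at time zero, this remains true at all times.*

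*Proof.* The drift of $d_j=x_j-x_{j+1}$ is
$$\frac2{d_j}-\sum_{l\ne j,j+1}\frac{d_j}{(x_j-x_l)(x_{j+1}-x_l)}.$$
Each term of the sum is positive and does not increase when another spacing grows. So the drift is nondecreasing in the other spacings, and it grows when levels are deleted. The noise cancels in $\tilde d_j-d_j$, and the drift is locally Lipschitz at positive spacings. The comparison theorem for cooperative differential equations gives the claim. ∎

We also use rigidity [14, Theorem 2.2]. For a GOE or GUE matrix of size $M$, the eigenvalue counting function differs from its semicircle value by at most $M^\epsilon$ everywhere, outside an event of probability $O(M^{-D})$.

**Lemma 2.** *Fix $\epsilon,D>0$. Suppose that $x_j(0)-x_{j+1}(0)\le\delta$ for $|j-k|\le n$. Then, whatever the other levels are,*
$$\mathbb P\big(x_k(1)-x_{k+1}(1)>Cn^\epsilon(\delta+n^{-1/2})\big)\le Cn^{-D},$$
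*where $C$ depends only on $\epsilon$ and $D$.*

*Proof.* Put $M=2n+2$. Let $y_1>\dots>y_M$ be the spectrum of $\delta\sqrt M\,W'$, where $W'$ is an independent matrix of size $M$. Its semicircle level density is at most $1/(\pi\delta)$. By rigidity, outside an event of probability $O(n^{-D})$,
$$y_j-y_l\ge\delta(l-j-n^\epsilon)\qquad\text{for all }j<l.$$
Define $z_j=\max_{l\ge j}[y_l+(l-j)\delta]$. All spacings of $z$ are at least $\delta$, and $0\le z_j-y_j\le\delta n^\epsilon$.

By Lemma 1, the spacing in question is stochastically dominated by the central spacing of $\mathrm{diag}(z)+W$. By Weyl's inequality, the latter exceeds the central spacing of $\mathrm{diag}(y)+W$ by at most $2\delta n^\epsilon$. The spectrum of this last matrix has the law of that of $\sqrt{1+\delta^2M}\,W$. A second use of rigidity bounds its central spacing by $Cn^\epsilon\sqrt{\delta^2+1/M}$. ∎

From now on $x_k=e_k/\sigma$. We realize these levels as the solution of (10) at time one, started from $u_k/\sigma$.

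### 2. The unperturbed levels

Binomial concentration gives $NQ(u_k)=(1+o(1))k$ w.h.p., uniformly for $k\ge N^{1/4}$. Rényi's representation of exponential order statistics gives $\ln Q(u_{k+1})-\ln Q(u_k)=\xi_k/k$, with independent exponential variables $\xi_k$ of mean one. Hence
$$u_k-u_{k+1}=\frac{\xi_k}k\,\frac{Q(u)}{p(u)}\qquad\text{for some }u\in[u_{k+1},u_k]. \tag{11}$$
The ratio $Q/p$ is bounded on $[-1,\infty)$ and is asymptotic to $1/u$ at infinity.

Apply Lemma 2 with $n=\lfloor\min\{(k\sigma)^2,k/4\}\rfloor$. Since $k\sigma^2\le t$, this $n$ is comparable to $(k\sigma)^2$. By (11), the relevant initial spacings are $\prec1/(k\sigma)$. For every fixed $\epsilon>0$ we obtain
$$x_k-x_{k+1}\prec\frac1{k\sigma},\qquad N^\epsilon/\sigma\le k\le0.6N. \tag{12}$$

In the tail we use the parameter $r_k=k\sigma L$. Fix $\rho>0$. Since $Q(u_k)=(1+o(1))r_k/(RL)$, w.h.p. and uniformly for $\rho\le r_k\le2R^{1/20}$,
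$$0.9L\le u_k\le1.1L,\qquad R\,p(u_k)=(1+o(1))\,r_k\,u_k/L. \tag{13}$$
If $r_j$ and $r_k$ stay in a compact subset of $(0,\infty)$, then also
$$u_k/L\to1,\qquad u_j-u_k=\frac{\ln(k/j)+o(1)}L. \tag{14}$$
In this range $r_k^2$ is asymptotic to the complexity parameter $(\sigma Np(u_k))^2$.

### 3. The perturbed tail

**Lemma 3.** *With high probability, at most $NR^{-1/4}$ of the $e_b$ exceed $0.6L$, and*
$$e_k-t/e_k=u_k+O(L^{-2})\qquad\text{whenever }e_k\ge0.8L, \tag{15}$$
$$S(E)=-t/E+O\big(L^{-2}+R^{-1/8}\sqrt{S'(E)}\big)\qquad\text{for all }E\ge0.8L. \tag{16}$$

*Proof.* Let $T=\{i\ge2:|v_i|>L/2\}$, and let $B$ be the set of the other sites of $H'$. W.h.p. $|T|\le NR^{-1/4}$, and the first claim follows from Weyl's inequality.

Let $\sigma X$ be the $B\times T$ block of $H'$. Given $V$, the matrix $X$ is standard Gaussian and independent of the block $H_B$. Standard Gaussian norm bounds [15] give, w.h.p.,
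$$\|H_B\|\le L/2+3\sqrt t,\qquad \|H'\|_{\rm HS}\le C\sqrt N,$$
$$\|H_T-V_T\|+\|\sigma^2X^*X-t\|\le CR^{-1/8}.$$
Chevet's inequality [15] and Gaussian concentration give
$$\|H_BX\|\le C\big(\|H_B\|_{\rm HS}+\|H_B\|\sqrt N R^{-1/8}\big)\le C\sqrt N.$$
For $E\ge0.8L$ write $(E-H_B)^{-1}=E^{-1}+E^{-1}(E-H_B)^{-1}H_B$. The Schur complement then satisfies, in operator norm,
$$H_T-E+\sigma^2X^*(E-H_B)^{-1}X=V_T-E+t/E+O(L^{-2}).$$
Since $H_B-E$ is negative definite, the left side has as many positive and zero eigenvalues as $H'-E$. At $E=e_k$ its $k$-th largest eigenvalue therefore vanishes. Weyl's inequality gives (15).

For (16), split $S$ according to whether $e_b>0.6L$. Over the indices with $e_b>0.6L$, the sum of $|g_b|^2$ is w.h.p. at most $2NR^{-1/4}$. By Cauchy–Schwarz, they contribute at most $CR^{-1/8}\sqrt{S'(E)}$. For the other indices,
$$\frac1{e_b-E}=-\frac1E+O\big(|e_b|L^{-2}\big).$$
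Over these indices, $\sigma^2\sum|g_b|^2=t+O(L^{-1})$ w.h.p. Also $\sum|g_b|^2|e_b|\le(\sum|g_b|^4)^{1/2}\|H'\|_{\rm HS}\le CN$. This proves (16). ∎

## IV. The multifractality spectrum

### 1. The largest components

**Lemma 4.** *Let $\hat a=\min\{a,N+1-a\}$. Then $\|\psi_a\|_\infty^2\prec(1+\hat a\sigma)^{-2}$.*

This is a bound of the same type as [9, Corollary 2.4]. Here it follows directly from (12).

*Proof.* By the symmetry $H\to-H$ we may take $a\le(N+1)/2$. We may also assume $a\sigma\ge N^\epsilon$, since otherwise the trivial bound suffices. For fixed $m$, interlacing gives
$$w_a\le(x_{a-m}-x_{a+m})^2/\chi,\qquad\chi=\sum_{|b-a|\le m}|g_b|^2.$$
We have $\mathbb P(\chi\le N^{-\epsilon})\le C_mN^{-\epsilon m}$, and $m$ is arbitrary. Now use (12) and a union bound over the sites. ∎

### 2. The three branches

For $s=N^{-\alpha}$ define
$$m_+(s)=\mathbb E\sum_aw_a1_{\{w_a\ge s\}},\quad m_-(s)=\mathbb E\sum_aw_a1_{\{w_a\le s\}},\quad n_-(s)=\mathbb E\sum_a1_{\{w_a\le s\}}.$$
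We prove that
$$m_+(s)=N^{o(1)}\,s^{-1/2}/R\qquad(0<\alpha<2-\gamma), \tag{17}$$
$$m_-(s)=N^{o(1)}\,R\,s^{1/2}\qquad(2-\gamma<\alpha<\gamma), \tag{18}$$
$$n_-(s)=N^{o(1)}\,Ns^{1/2}/\sigma\qquad(\alpha>\gamma,\ \beta=1). \tag{19}$$
Throughout, $\epsilon>0$ is arbitrarily small.

*Proof of (17).* By Lemma 4, the number of eigenvectors with a component of intensity at least $s$ is $\prec s^{-1/2}/\sigma$. Each has total weight one. Exchangeability gives the upper bound, for every $\alpha\ge0$.

For the lower bound, choose $E_0>0$ with $Rp(E_0)=s^{-1/2}N^{-\epsilon}$. Then $E_0=O(\sqrt{\ln N})$, so bounded shifts of $E_0$ change $p$ only by factors $N^{o(1)}$. The number of poles above $E_0-1$ is thus $\prec Np(E_0)$. By (9), their part of $S'$ exceeds $1/(2s)$ only on a set of length $\prec N^{-\epsilon}$.

On $[E_0,E_0+1]$ the other poles contribute at most $\sigma^2\|g\|^2\le2t$ to $S'$, w.h.p. By (8), $|S|>16t$ only on a set of length at most $1/4$. So on at least half of $[E_0,E_0+1]$ we have $w\ge s$ and $p_1(E+S)\ge N^{-o(1)}p(E_0)$. Summing (7) over $a$ gives the lower bound. ∎

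*Proof of (18).* If $s\le1/2$, then $w\le s$ implies $S'\ge1/(2s)$. So (7) and (9) give $m_-(s)\le CR\sqrt s$, for every $\alpha>0$.

The range in (18) is empty unless $\gamma>1$, and then $t\to0$. W.h.p. the spacings $e_k-e_{k+1}$ with $N/4\le k\le N/2$ lie in $[-1,1]$ and have total length at least $0.6$. By (12) each is $\prec1/N$. Hence at least $N^{1-\epsilon}$ of them exceed $1/N$, which is larger than $\sigma\sqrt s$.

For each such $k$ with $|g_k|\ge1$, we have $w\le s$ on $(e_k-\sigma\sqrt s,e_k)$. These intervals are disjoint, and their expected total length is at least $C^{-1}N^{-\epsilon}R\sqrt s$. By (8), the set where $|S|>1$ has expected length at most $2t=2R\sigma$. This is negligible because $\alpha<\gamma$. On the remainder $p_1(E+S)$ is bounded below, and (7) applies. ∎

*Proof of (19).* We use Minami's estimate [16]. For a Hermitian matrix with independent diagonal entries of bounded density, independent of the off-diagonal part, the number $n_I$ of eigenvalues in an interval $I$ satisfies $\mathbb E\,n_I(n_I-1)\le C(N|I|)^2$.

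Put $U_b=\sum_{b'\ne b}|e_b-e_{b'}|^{-1}$, and let $\ell$ denote a power of $\ln N$ that may change from line to line. W.h.p. $\|H\|$ and all $|g_b|$ are at most $\ln N$. Cover the spectrum by short intervals and sum over dyadic distances. For $\delta$ no smaller than a fixed negative power of $N$, this gives
$$\mathbb E\sum_b\min\{1,\delta U_b\}\le\mathbb E\sum_{b\ne b'}\min\Big\{1,\frac{\delta}{|e_b-e_{b'}|}\Big\}\le\ell N^2\delta. \tag{20}$$

For the upper bound, suppose that $w_a\le s$. Let $e_b$ be the pole nearest to $\lambda_a$, at distance $d$. Every other pole satisfies $|e_{b'}-\lambda_a|\ge|e_{b'}-e_b|/2$. Equation (6) and the definition of $w$ give
$$\sigma^2g_b^2/d\le\ell(1+\sigma^2U_b),\qquad s^{-1/2}\le1+\sigma|g_b|/d+\ell\sigma U_b.$$
Eliminating $d$, we find $|g_b|\le\ell\sqrt s\,(\sigma^{-1}+\sigma U_b)$. Each pole is nearest to at most two eigenvalues, and $g_b$ has a bounded density and is independent of $U_b$. By (20),
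$$n_-(s)\le\ell\big(N\sqrt s/\sigma+N^2\sigma\sqrt s\big)\le\ell N\sqrt s/\sigma.$$

For the lower bound, (20) shows that on average all but $o(N)$ indices satisfy $U_b\le N^{1+\epsilon}$. Fix such a $b$. Let $h(E)$ be $H_{11}-E-S(E)$ with the $b$-th term of $S$ omitted. Given $H'$, the following conditions hold together with probability at least $C^{-1}\sqrt s/\sigma$:
$$\sigma^2g_b^2\le s/4,\qquad|h(e_b)|\ge1,\qquad\max_{b'\ne b}|g_{b'}|\le\ln N.$$
For the second condition we use the independence of $H_{11}$.

Since $\alpha>\gamma\ge1$, we have $sU_b=o(1)$ and $s\,\ell\,\sigma^2U_b^2=o(1)$. So $h$ keeps its sign and $|h|\ge1/2$ on $|E-e_b|\le s$. Equation (6), which reads $h(E)=\sigma^2g_b^2/(e_b-E)$, then has a root within $2\sigma^2g_b^2$ of $e_b$. At this root $w\le4\sigma^2g_b^2\le s$. Different $b$ give different roots, because $e_b$ is the nearest pole. This proves the lower bound. ∎

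### 3. Proof of Theorem 1

Each of (17)–(19) is a strictly monotone power of $s$. Subtracting its values at the two ends of the window $[N^{-\alpha-\varepsilon},N^{-\alpha+\varepsilon}]$ therefore leaves the larger value, to leading order. In (17) and (18) we then divide by $s$ to pass from weights to counts. This proves (2) inside each interval.

At an endpoint, the lower bound follows by taking a smaller window inside an adjacent interval. The upper bound follows from the extended ranges noted for (17) and (18), and from $\mathcal N\le N$. The symmetry is checked by substitution.

Finally, $\mathbb E\bar I_q=\mathbb E\sum_aw_a^q$, and the terms with $w_a\le N^{-\gamma}$ contribute at most $N^{1-q\gamma}$. Covering $[0,\gamma]$ by finitely many windows gives
$$\tau_q=\min_{0\le\alpha\le\gamma}\,[q\alpha-f(\alpha)].$$
The minimum is attained at $0$, $2-\gamma$ or $\gamma$, which gives (3). ∎

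## V. Critical states and the inverse participation ratio

### 1. Convergence of the spacings

First we construct the sequence in (4). Take independent exponential initial spacings of mean $1/r$, indexed by $\mathbb Z$, and independent Brownian motions. Let $d_j^{(n)}$ be the spacings at time one of the block with indices $-n,\dots,n+1$.

By Lemma 1 these spacings decrease in $n$ to limits $d_j$. The limits do not depend on where the blocks are centred, so $(d_j)$ is stationary. Weyl's inequality gives $\sum_{|j|\le n}\mathbb Ed_j^{(n)}\le(2n+1)/r+C\sqrt n$. Therefore
$$\mathbb Ed_0\le1/r. \tag{21}$$

Now fix $0<\rho<\rho'$. Choose $k$ uniformly from $\mathcal K=\{k:\rho\le r_k\le\rho'\}$, and choose $r$ uniformly from $[\rho,\rho']$. Put $D_j=x_{k+j}-x_{k+j+1}$.

**Lemma 5.** *The finite-dimensional laws of $(r_k,(D_j))$ converge to those of $(r,(d_j))$. Equality holds in (21) for almost every $r$.*

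*Proof.* Let $D_j^{(n)}$ be the spacings obtained by evolving only the block $k-n,\dots,k+n+1$, with the same Brownian motions. By Lemma 1, $D_j\le D_j^{(n)}$.

By (11) and (14), the initial spacings of this block are $(1+o(1))\xi_{k+j}/r_k$. The spectrum of a block is Lipschitz in its diagonal entries. Hence $(r_k,D^{(n)})$ converges in law to $(r,d^{(n)})$. The second moments are bounded, so the means converge too.

The average of $D_j$ over $k\in\mathcal K$ telescopes. By (14) and (15),
$$\mathbb ED_j\longrightarrow\frac{\ln(\rho'/\rho)}{\rho'-\rho}=\mathbb E\,\frac1r.$$
Consequently
$$0\le\lim_{N\to\infty}\mathbb E\big(D_j^{(n)}-D_j\big)=\mathbb Ed_j^{(n)}-\mathbb E\,\frac1r.$$
As $n\to\infty$, the right side tends to $\mathbb Ed_j-\mathbb E(1/r)$, which is at most zero by (21). It therefore tends to zero. Both claims follow. ∎

### 2. From spacings to eigenfunctions

For $q>1$ define
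$$A_k=\int_{x_{k+1}}^{x_k}\Big(1+\sum_b\frac{|g_b|^2}{(x_b-y)^2}\Big)^{1-q}dy\ \le\ x_k-x_{k+1}.$$
Let $\rho\le r_k\le R^{1/20}$. Lemma 1 for a block of two levels, together with (11) and (13), gives
$$\mathbb E(x_k-x_{k+1})^2\le C_\rho. \tag{22}$$

Work on the events of (13) and Lemma 3. Suppose that $E\in(e_{k+1},e_k)$ and $w(E)\ge R^{-1/8}$. By (15) and (16), $E+S(E)$ lies within $O(L^{-2})$ of $[u_{k+1},u_k]$. By (13),
$$R\,p_1(E+S(E))=(1+o(1))\,r_k\,u_k/L.$$
Components of intensity below $R^{-1/8}$ contribute at most $R^{-(q-1)/8}$ to $I_q$. Formula (7) therefore gives
$$\mathbb EI_q(\psi_{k+1})\le2r_k\,\mathbb EA_k+2R^{-(q-1)/8}. \tag{23}$$
With (14) and (22) it also gives, uniformly for $k\in\mathcal K$,
$$\mathbb EI_q(\psi_{k+1})=r_k\,\mathbb EA_k+o(1). \tag{24}$$

*Proof of Theorem 2(a).* Let $A_k^m$ be $A_k$ with the sum restricted to $k-m\le b\le k+m+1$. It is a continuous function of finitely many spacings and Gaussians. By Lemma 5 and (22), the average of $r_k\,\mathbb EA_k^m$ over $\mathcal K$ converges to the average over $[\rho,\rho']$ of the corresponding truncation of (4). That truncation decreases to $J_q$ as $m\to\infty$. By (24), it remains to show that
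$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\mathbb E(A_k^m-A_k)\le Cm^{-1/2}+o(1). \tag{25}$$

The integrands of $A_k^m$ and $A_k$ differ by at most $\min\{1,(q-1)Z(y)\}$, where $Z$ is the sum of the omitted terms. The region of integration has total length $O(|\mathcal K|)$ w.h.p. Let $\mathcal B=\{b:r_b\le2\rho'\}$, so that $|\mathcal B|\le C|\mathcal K|$. There are three contributions.

1. *Indices outside $\mathcal B$.* By (14) and (15), these poles are at distance at least $1/(2L)$ from $E=\sigma y$. At most $NR^{-1/4}$ of them exceed $0.6L$, and the rest are at distance at least $0.2L$. Their contribution to $Z$, averaged over $g$, is at most $Ct(R^{-1/4}L^2+L^{-2})=o(1)$.

2. *Indices in $\mathcal B$ with $|x_b-y|>\sqrt m$.* Averaged over $g$ and integrated over $y$, they contribute at most $2|\mathcal B|/\sqrt m$.

3. *Omitted indices in $\mathcal B$ with $|x_b-y|\le\sqrt m$.* If one exists, then at least $m$ levels of $\mathcal B$ lie within $\sqrt m$ of $y$. The set of such $y$ has length at most $2|\mathcal B|/\sqrt m$.

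This proves (25). Since $|\mathcal K|\sim(\rho'-\rho)/(\sigma L)$, part (a) follows. ∎

### 3. Summation over the spectrum

*Proof of Theorem 2(b) and (c).* We first show that, for every $\epsilon>0$,
$$r_k\,\mathbb EA_k\le C_\epsilon\,r_k^{\,2-2q+\epsilon},\qquad1\le r_k\le R^{1/20}. \tag{26}$$
The loss here is a small power of $r_k$ and not of $N$.

Fix an integer $m>q$. Put $\Delta=x_{k-m}-x_{k+m+1}$ and $\chi=\sum_{|b-k|\le m}|g_b|^2$. Then $A_k\le\Delta^{2q-1}\chi^{1-q}$, where $\chi$ is independent of $\Delta$ and $\mathbb E\chi^{1-q}<\infty$.

Take $n=\lceil r_k^2\rceil$, which is $o(k)$, and let $\eta>0$. By (11) and (13), all initial spacings within $n+m$ indices of $k$ are at most $Cr_k^{\eta-1}$, outside an event of probability $O(r_k^{-D})$. Lemma 2 then gives $\Delta\le Cr_k^{2\eta-1}$, with an exceptional probability of the same order. On the exceptional event we use $A_k\le x_k-x_{k+1}$, (22) and Cauchy–Schwarz. Taking $\eta$ small and $D$ large proves (26).

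Let $q>3/2$. We have $RL\,\bar I_q=\sigma L\sum_aI_q(\psi_a)$, and by symmetry the two halves of the spectrum contribute equally to its mean. Take $\rho'\ge1$ and divide the upper half into four ranges.

1. *The range $r_a<\rho$.* It contributes at most $\rho+o(1)$, because $I_q\le1$.

2. *The range $\rho\le r_a\le\rho'$.* By part (a), it contributes $\int_\rho^{\rho'}J_q+o(1)$.

3. *The range $\rho'<r_a\le R^{1/20}$.* By (23) and (26), it contributes at most
$$C(\rho')^{3-2q+\epsilon}+CR^{1/20-(q-1)/8}.$$
The second term tends to zero because $(q-1)/8>1/16$.

4. *The range $r_a>R^{1/20}$.* Since $I_q\le\|\psi\|_\infty^{2(q-1)}$, Lemma 4 bounds its contribution by $N^\epsilon R^{(3-2q)/20}$. This tends to zero for small $\epsilon$.

The third bound and part (a) show that $\int_1^\infty J_q<\infty$. Also $J_q\le1$ by (21). Letting $N\to\infty$, and then $\rho\to0$ and $\rho'\to\infty$, gives $RL\,\mathbb E\bar I_q\to K_q$.

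To prove that $K_q>0$, note that $\phi(z)=1-(1+z)^{1-q}$ is subadditive and $\int_{\mathbb R}\phi(|g|^2/y^2)\,dy=C_q|g|$. By stationarity,
$$\mathbb Ed_0-\frac{J_q(r)}r\le\mathbb E\sum_j\int_{y_1}^{y_0}\phi\Big(\frac{|g_j|^2}{(y_j-y)^2}\Big)dy=\mathbb E\sum_j\int_{y_{j+1}}^{y_j}\phi\Big(\frac{|g_0|^2}{(y_0-y)^2}\Big)dy\le C_q.$$
With Lemma 5 this gives $J_q(r)\ge1-C_qr$ for almost every $r$. Part (b) follows.

The upper bound in (c) is Markov's inequality. For the lower bound, consider the states with $\rho/2\le r_a\le\rho$. The average of $1-I_q$ over them is nonnegative, and by part (a) its mean is at most $C_q\rho+o(1)$. Outside an event of probability $2C_q\rho+o(1)$, their average $I_q$ is therefore at least $1/2$. In that case $RL\,\bar I_q\ge\rho/5$. Since $\rho$ is arbitrary, (c) follows. ∎

## VI. Connection with other regimes

At a fixed bulk energy the complexity parameter is of order $N^{2-\gamma}$, so it is independent of the size only at $\gamma=2$. Theorem 2 shows that the family of critical ensembles nevertheless controls the higher moments for every $1\le\gamma<2$. All values of $\Lambda$ enter, with the weight $d\sqrt\Lambda$.

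The case $\gamma=1$, on which the numerical study in [3] concentrates, is the most extreme. Bulk states have $I_2\prec1/N$ by Lemma 4, while $\mathbb E\bar I_2\sim K_2/\sqrt{cN\ln N}$. For $0<\gamma<1$ the diagonal part is small in norm compared with $\sigma W$, and known local laws give complete delocalization (see the discussion after Corollary 2.4 in [9]). The whole-spectrum dimension $D_2$ thus jumps from $1$ to $1/2$ at $\gamma=1$, although the bulk dimension is continuous there. We do not claim that this explains the numerical data of [3], which were taken in energy windows.

The middle branch of (2) is that of [4]. The last branch reflects small Porter–Thomas amplitudes [7], and its complex analogue in the bulk is proved in [8]. The first branch is the new one. It ends at $\alpha=0$, which causes the freezing in the same way as termination does for averaged spectra at Anderson transitions [17].

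The symmetry in Theorem 1 is the relation of Mirlin, Fyodorov, Mildenberger and Evers [18]. It was observed on the middle branch in [4], where small amplitudes are removed by a rectification procedure. For real matrices and the whole spectrum it holds without that step. The large components of the tail states are the exact mirror image of the small components of typical states.

## VII. Conclusion

For Gaussian diagonal disorder and $1\le\gamma<2$, including all eigenfunctions changes the multifractal exponents for every $q>3/2$. The moments are then carried by about $N^{\gamma/2}/\sqrt{\ln N}$ critical states and obey the asymptotic law (5).

Several questions remain open. We have not found the prefactors for $q\le3/2$, a closed form for $K_q$, or the branch $\alpha>\gamma$ for complex matrices. We expect $RL\,\bar I_q$ to converge in probability for $q>3/2$, but have proved only Theorem 2(c). The argument in the Introduction suggests the same threshold $3/2$ for other disorder distributions with exponential or stretched exponential tails, which are not covered here.
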